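# Minimax Survival Knowledge Distillation from Teachers with Different Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

External survival models may report cause-specific hazards, an overall hazard, or only a risk at a fixed horizon. We construct a single discrete-time competing-risks student that matches each of $M$ arbitrary teachers on that teacher's own endpoint, up to a remainder whose optimal order we determine. The teachers are fixed independently of $n$ internal subjects, and censoring is conditionally independent. No smoothness, correct specification, or bound on likelihood ratios is assumed. Against a hazard teacher, the expected regret is at most $2\log(8M)/n$. Against a fixed-horizon teacher, it is of order at most $g^{-1}(\log M/n+\gamma^2\varepsilon^2)$. Here $g$ is a known lower bound on the probability of complete follow-up, $\gamma$ is the uniform relative error of a fixed censoring model, and $\varepsilon^2$ is the excess deviance of the best available cause-specific model. Controlling the largest of the $M$ regrets replaces $\log M$ by $\log^2M$. In explicit parameter ranges, and allowing teachers restricted to subgroups, both rates are minimax up to universal constants. We also give a finite-sample guarantee that a sufficiently informative coarse teacher strictly improves cause-specific prediction.

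## 1. Introduction

Knowledge distillation lets a small survival cohort borrow from external models whose training data cannot be shared. Deng et al. (2026) developed this idea for discrete-time competing risks. Their method, DiSKD, penalizes the internal likelihood by Kullback–Leibler (KL) divergences to one or several teachers. It accepts cause-specific hazards, overall hazards, and fixed-horizon binary predictions, and all three improved prediction in their kidney transplant study. Their theory is a local expansion for one teacher with a matching outcome. As they point out, it does not guarantee improvement.

Their application raises a basic question. Suppose a registry holds an all-cause hazard model, a one-year graft-failure calculator, several center-specific models, and a network fitted to its own recent data. Each may be excellent or badly shifted. Can one coherent competing-risks model be as accurate as every one of them, each on the endpoint for which it was built? Validation deviance does not settle this, since a lower deviance is compatible with a worse one-year risk. Moreover, a fixed-horizon endpoint is unobserved for subjects censored before the horizon.

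When all candidates share one endpoint, this is model selection aggregation, with optimal expected regret $\log M/n$ (Yang, 2000; Tsybakov, 2003; Catoni, 2004). Losses with nuisance functions, including censoring distributions, were treated by van der Laan & Dudoit (2003). Lan & Syrgkanis (2024) obtained the optimal rate plus a product of nuisance errors for a single bounded, strongly convex loss. Applying such methods to each endpoint separately gives predictions that need not come from any one distribution. Dai & Shao (2026) obtained asymptotic efficiency gains from coarse external predictions, for uncensored multinomial logistic models and consistent teachers.

The closest work on different endpoints is the defensive forecasting of Chernov & Vovk (2009) and Chernov et al. (2010). For fully observed outcomes, they use a fixed-point argument to compete online with experts who each have their own loss. Without censoring, our bound in expectation is essentially a consequence of their method. Sun et al. (2026) give related fast rates for subgroups. High-probability bounds for the logarithmic loss are known with a dependence on a likelihood-ratio bound (van der Hoeven et al., 2023), or under correct specification (Mourtada, 2025; Compton et al., 2026).

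We answer the question for fixed teachers and conditionally independent censoring. (1) An explicit polynomial-time student matches every hazard teacher up to $O(\log M/n)$, with no censoring model. (2) When the probability of complete follow-up is bounded below, the same student matches every fixed-horizon teacher, with an additional term equal to the squared product of the censoring error and the outcome error. (3) All comparisons hold together with high probability, with $\log^2M$ in place of $\log M$. (4) A teacher's advantage over the internal model on a coarse endpoint converts into a reduction of cause-specific deviance. (5) In the ranges of Theorem 4.1, every term of the regret bounds is necessary. Matching different endpoints simultaneously is therefore strictly harder than ordinary aggregation.

## 2. Method

### 2.1. Discrete Competing Risks Data

There are $K$ time intervals and $J$ causes. The outcome $Y$ takes values in

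$$\mathcal Y=\{(k,j):1\le k\le K,\ 1\le j\le J\}\cup\{\infty\},$$

where $\infty$ denotes survival through interval $K$. Let $D$ be the failure interval, with $D=K+1$ when $Y=\infty$. For $k\le\min(D,K)$, set $U_k=j$ if $Y=(k,j)$, and $U_k=0$ if $D>k$.

For a law $p$ on $\mathcal Y$, write $S_k(p)=p(D\ge k)$. Its hazard vector $\lambda_k(p)$ is the law of $U_k$ given $D\ge k$, chosen arbitrarily if $S_k(p)=0$. A *predictor* $p$ assigns a law $p_z$ to each covariate value $z$. The true conditional law of $Y$ is $P_z$. The covariate $Z$ has an arbitrary distribution, and all functions of $z$ are measurable. We often omit the argument $z$.

Follow-up lasts $C\in\{0,\dots,K\}$ intervals, and $C$ is independent of $Y$ given $Z$. Put $G_k(z)=\Pr(C\ge k\mid Z=z)$. We observe $Z$ and the set $O$ of outcomes compatible with follow-up. Thus $O=\{Y\}$ if $D\le C$, and otherwise $O$ consists of the outcomes that survive through interval $C$. The likelihood is

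$$p(O)=\prod_{k\le\min(D,C)}\lambda_k(p)(U_k).$$

The data are $n$ independent copies $(Z_i,O_i)$. The excess predictive deviance is

$$R_0(p)=E\log\frac{P_Z(O)}{p_Z(O)}=E\sum_{k=1}^K G_kS_k(P)\,\mathrm{KL}\{\lambda_k(P)\|\lambda_k(p)\}.\tag{1}$$

By the chain rule, the same sum without the factors $G_k$ equals $\mathrm{KL}(P\|p)$.

### 2.2. Teachers and Their Endpoints

There are $M$ teachers, fixed independently of the $n$ subjects. Teacher $m$ comes with a risk $R_m(p)$, which evaluates a predictor on that teacher's endpoint.

**Hazard Teachers.** Such a teacher has a horizon $K_m\in\{0,\dots,K\}$ and a partition $\phi_m$ of $\{0,\dots,J\}$ in which $\{0\}$ is a block. For each $k\le K_m$, it reports a probability vector $q_{mk}(z)$ on the blocks. Writing $\phi_m\lambda$ for the block probabilities of $\lambda$, define

$$R_m(p)=E\sum_{k\le K_m}G_kS_k(P)\,\mathrm{KL}\{\phi_m\lambda_k(P)\|\phi_m\lambda_k(p)\}.$$

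Merging all causes gives an overall-hazard teacher. A *full teacher* separates all causes and has $K_m=K$, so that $R_m=R_0$. An internal model trained on separate subjects is a full teacher.

**Cumulative Teachers.** These come in two forms. An *incidence teacher* has a partition $\phi_m$ of $\mathcal Y$ and reports block probabilities $q_m(z)$. Its endpoint has risk

$$R_m(p)=E\,\mathrm{KL}(\phi_mP\|\phi_mp).$$

This includes binary predictions of a cumulative incidence at a fixed horizon.

A *mean teacher* has a function $h_m$ from $\mathcal Y$ into a Euclidean set of diameter at most one. It reports a point $q_m(z)$ in the convex hull of $h_m(\mathcal Y)$, and

$$R_m(p)=\tfrac14E\|E_Ph_m-E_ph_m\|^2.$$

After scaling, this includes restricted mean survival times and integrated Brier scores.

In each case, the teacher's own risk $R_m^*$ is obtained by substituting its report for the corresponding summary of $p$. The *regret* of a predictor is

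$$\mathrm{Reg}_m(p)=R_m(p)-R_m^*,$$

taken to be $-\infty$ if $R_m^*=\infty$. Horizons, partitions and the functions $h_m$ may depend on $z$. A teacher can therefore be restricted to a subgroup by making its endpoint trivial elsewhere.

The next assumption is needed only for cumulative teachers.

**Assumption 2.1** (Follow-up). A number $g>0$ is known such that $G_K(z)\ge g$ for all $z$. A censoring model $\widehat G_k(z)\in[g,1]$ is fixed independently of the $n$ subjects. At least one full teacher has finite risk.

Define

$$\gamma=\sup_{z,k}\left|\frac{G_k(z)}{\widehat G_k(z)}-1\right|,\qquad \varepsilon^2=\min\{R_m^*:m\text{ is a full teacher}\}.$$

The procedure uses neither quantity.

### 2.3. Teachers as Corrections of the Student

A coarse teacher does not specify a full law, but it can correct one. We define a correction $T_mp$ of any strictly positive law $p$, separately at each $z$.

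For a hazard teacher, rescale the hazards within each block $B$, as in Jeffrey (1965):

$$\lambda_k(T_mp)(u)=\lambda_k(p)(u)\,\frac{q_{mk}(B)}{\lambda_k(p)(B)},\qquad u\in B,\ k\le K_m.\tag{2}$$

Later hazards are unchanged.

For a cumulative teacher, first form the law

$$r(y)=\begin{cases}p(y)\,q_m(B)/p(B),\quad y\in B,&\text{for an incidence teacher},\\[2pt] p(y)\{1+\tfrac12\langle q_m-E_ph_m,\ h_m(y)-E_ph_m\rangle\},&\text{for a mean teacher}.\end{cases}\tag{3}$$

This correction is appropriate for uncensored outcomes. Under censoring, it can raise the deviance even when the teacher is exact, because (1) weights intervals unequally. We therefore take only a partial step in each interval:

$$\lambda_k(T_mp)\ \propto\ (1-s_k)\lambda_k(p)+s_k\sqrt{\lambda_k(p)\lambda_k(r)},\qquad s_k=\frac{g}{10\,\widehat G_k}.\tag{4}$$

Operations are coordinatewise, and each hazard vector is normalized to sum to one.

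The reduction in deviance produced by teacher $m$ is

$$\Gamma_m(p)=E\log\frac{(T_mp)_Z(O)}{p_Z(O)}.$$

It is the mean of an observable quantity. The following proposition shows that it controls the regret, even when the teacher's endpoint is censored.

**Proposition 2.2.** *Let $p$ be a strictly positive predictor with $R_0(p)<\infty$.*

*(a) For a hazard teacher, $\mathrm{Reg}_m(p)=\Gamma_m(p)$.*

*(b) For a cumulative teacher under Assumption 2.1, $\mathrm{Reg}_m(p)\le R_0(p)/g$. If also $\gamma\le1/4$, then*

$$\mathrm{Reg}_m(p)\le\frac{20\,\Gamma_m(p)+8\gamma^2R_0(p)}{g}.\tag{5}$$

It therefore suffices to find a student that no correction can improve by much.

### 2.4. Estimation by Sequential Reweighting

Let $N=\lceil n\log(KJ+1)\rceil$, and set $X_{m,0}=L_{m,0}=0$ for every $m$. For $i=1,\dots,n$, perform three steps.

**Step 1: Weight the teachers.** Set

$$w_{m,i}=\frac{\exp(X_{m,i-1}+L_{m,i-1})}{(1+L_{m,i-1})^2},\qquad W_i=\sum_{m=1}^Mw_{m,i}.\tag{6}$$

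**Step 2: Reconcile their corrections.** Let $p^{i,0}$ be uniform on $\mathcal Y$ for every $z$. For $s=0,\dots,N-1$, set

$$p^{i,s+1}=\frac12p^{i,s}+\frac12\sum_{m=1}^M\frac{w_{m,i}}{W_i}\,T_mp^{i,s}.\tag{7}$$

**Step 3: Score them on subject $i$.** With the predictors evaluated at $Z_i$, put

$$x_{m,i,s}=\frac{(T_mp^{i,s})(O_i)}{p^{i,s}(O_i)},\qquad \xi_{m,i}=\frac1N\sum_{s=0}^{N-1}\log\frac{1+x_{m,i,s}}2,$$

$$X_{m,i}=X_{m,i-1}+\xi_{m,i},\qquad L_{m,i}=-\min_{0\le t\le i}X_{m,t}.$$

The student is the average

$$\widehat p=\frac1{nN}\sum_{i=1}^n\sum_{s=0}^{N-1}p^{i,s}.\tag{8}$$

Training requires running (7) only at $z=Z_i$. Training, and prediction for a new subject, each take $nNM$ evaluations of the explicit maps (2)–(4).

Iteration (7) is a self-consistency iteration in the spirit of Turnbull (1976). Averaging iterates in place of solving for a fixed point follows an idea used by Zhang et al. (2024). The running minimum in (6) keeps a teacher's weight from becoming exponentially small. Fixed-share weights (Herbster & Warmuth, 1998) serve a similar purpose, but here the floor depends on the teacher's past losses and not on $n$.

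**Proposition 2.3.** *Let $T_1,\dots,T_M$ be any fixed measurable maps taking a covariate value and a strictly positive law to a law on $\mathcal Y$. Let $\overline\Gamma_m$ be the average of $\Gamma_m(p^{i,s})$ over the terms of (8). For $\alpha\in(0,1)$, define*

$$a_n=\frac{2\log(8M)}n,\qquad a_n(\alpha)=\frac{36\log^2(8M/\alpha)+1000}{n}.$$

*Then $E\overline\Gamma_m\le a_n$ for every $m$, and $\max_m\overline\Gamma_m\le a_n(\alpha)$ with probability at least $1-\alpha$.*

## 3. Theoretical Properties

The two propositions give the main upper bound. All proofs are in Appendix A.

**Theorem 3.1** (One student matches every teacher). *The student (8) satisfies*

$$E\,\mathrm{Reg}_m(\widehat p)\le a_n\qquad\text{for every hazard teacher}.\tag{9}$$

*Under Assumption 2.1, it also satisfies*

$$E\,\mathrm{Reg}_m(\widehat p)\le\frac{21a_n+16\gamma^2\varepsilon^2}{g}\qquad\text{for every cumulative teacher}.\tag{10}$$

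*With probability at least $1-\alpha$, these inequalities hold simultaneously without the expectations, with $a_n(\alpha)$ in place of $a_n$.*

Each teacher's risk enters with leading constant one. The constants do not depend on $K$, $J$, the covariate dimension, or the complexity of the teachers. Inequality (9) holds however wrong the cumulative teachers and $\widehat G$ may be. In particular, negative transfer relative to any full model in the list is at most $a_n$. The list may include recalibrated copies of teachers, or DiSKD fits obtained on separate data over a grid of tuning parameters.

The theorem also yields positive transfer.

**Corollary 3.2** (Improvement from coarse teachers). *Let the list contain a strictly positive internal model $p^0$ with $R_0(p^0)<\infty$. If cumulative teachers are present, suppose that Assumption 2.1 holds with $\gamma\le1/4$. Define*

$$b_m=\begin{cases}R_m(p^0)-R_m^*,&\text{for a hazard teacher},\\[2pt] \frac g{20}\{R_m(p^0)-R_m^*\}-\frac25\gamma^2R_0(p^0),&\text{for a cumulative teacher}.\end{cases}$$

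*Append the $M$ full teachers $T_mp^0$ to the list. The resulting student satisfies*

$$E\,R_0(\widehat p)\le R_0(p^0)-\max_mb_m+\frac{2\log(16M)}n.$$

Thus an overall-hazard teacher passes on its entire advantage to the cause-specific deviance, apart from the last term. The improvement is strict whenever some $b_m$ exceeds that term. The internal model can be any strictly positive network of finite risk, trained in any way on separate subjects.

*Remark* 3.3 (Several censoring models). Given $Q$ candidate censoring models, include one correction for each pair of a teacher and a candidate. Proposition 2.3 applies to all of these maps, and Proposition 2.2 can be used with the best candidate. Theorem 3.1 then holds with $MQ$ in place of $M$ and with the smallest of the $Q$ errors $\gamma$. No candidate has to be selected.

*Remark* 3.4 (Single-cause teachers). A teacher for one cause-specific hazard merges the other causes with "no event", so $\{0\}$ is not a block. Proposition 2.2(a) still holds, but $R_m$ need not be convex in $p$. Convexity is used only to pass to the average (8). With such teachers included, Theorem 3.1 holds for the randomized student that draws one term of (8) uniformly for each prediction.

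## 4. Minimax Rates under Outcome Heterogeneity

We now treat $g$, $\gamma$ and $\varepsilon$ as given bounds. A *design* consists of a covariate space, a list of at most $M$ teachers as in Section 2.2, and a censoring model with values in $[g,1]$. A population is *admissible* for the design if $G_K\ge g$, if $|G_k/\widehat G_k-1|\le\gamma$ everywhere, and if some full teacher has risk at most $\varepsilon^2$. Define

$$V=\sup_{\text{designs}}\ \inf_{\widehat p}\ \sup_{\text{admissible}}\ \max_m E\,\mathrm{Reg}_m(\widehat p),$$

$$V^{\mathrm{sim}}=\sup_{\text{designs}}\ \inf_{\widehat p}\ \sup_{\text{admissible}}\ E\max_m\mathrm{Reg}_m(\widehat p).$$

The infimum runs over all procedures that output a predictor. They may use the design and all parameters. The symbol $\asymp$ denotes equality up to universal constant factors.

### 4.1. Optimal Regret

**Theorem 4.1** (Minimax rates). *Let $K\ge2$, $J\ge1$, $0<g\le1/2$, $0\le\gamma\le1$, $\varepsilon^2\le g$, $M\ge4$ and $\log M\le gn$. Then*

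$$V\asymp\frac1g\left(\frac{\log M}{n}+\gamma^2\varepsilon^2\right).$$

*If also $M\le n\varepsilon^2$, then*

$$V^{\mathrm{sim}}\asymp\frac1g\left(\frac{\log^2M}{n}+\gamma^2\varepsilon^2\right).$$

*When designs are restricted to hazard teachers, the rates in the same ranges are $\log M/n$ and $\log^2M/n$, respectively. The student (8) attains all four rates without knowing $\gamma$ or $\varepsilon$.*

If all teachers share one endpoint, the largest regret is always the regret to the best teacher, and the two criteria coincide. The second logarithm is therefore a cost of having different endpoints. Our lower bound uses subgroup teachers. Some subgroup is likely to contain a high-risk cell that was never observed, and the student cannot tell which of many unobserved cells it is. This adapts the missing-mass mechanism of Mourtada (2025), which there affects small failure probabilities, so that it affects the expectation.

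### 4.2. Fixed-Horizon Teachers Require a Censoring Model

The term $\gamma^2\varepsilon^2$ does not decrease with $n$ for fixed $\gamma$ and $\varepsilon$. It is already present with one binary teacher.

**Proposition 4.2.** *Let $K,J,g,\gamma,\varepsilon$ be as in Theorem 4.1. There is a design, consisting of one internal model and one fixed-horizon binary teacher, with the following property. For every $n$ and every procedure, there is an admissible population in which one of the two is exactly correct and the expected regret to it is at least $2^{-16}\gamma^2\varepsilon^2$.*

Without information on censoring or further structure, no rule for tuning a distillation weight can both preserve a correct internal model and match a correct binary teacher. By (9), hazard teachers face no such obstacle. The proof uses the hidden-heterogeneity argument of Robins & Ritov (1997). The product form parallels the structure-agnostic bounds of Balakrishnan et al. (2023).

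## 5. Discussion

A single competing-risks model can inherit the accuracy of many teachers with different endpoints, at a cost that is polylogarithmic in their number. The guarantee needs no agreement among the teachers. The student uses only their predictions, and its hazards and cumulative incidences are coherent by construction.

The results have limits. The student is an ensemble that queries the teachers at prediction time, and we have not analyzed its compression into one network. The internal model and the censoring model must be fitted on subjects other than the $n$ used for weighting. The guarantees concern logarithmic and squared losses and do not cover concordance. The constants are not optimized, and we report no experiments.

# A. Proofs

## A.1. Proof of Proposition 2.2

We first prove an inequality for a single interval.

**Lemma A.1.** *Let $\pi,\lambda,\nu$ be probability vectors on a finite set, with $\lambda$ strictly positive. Let $0<s\le1/10$ and $|\rho-1|\le1/4$. Let $\lambda'$ be the probability vector proportional to $(1-s)\lambda+s\sqrt{\lambda\nu}$. Then*

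$$E_\pi\log\frac\nu\lambda\le\frac{2\rho}{s}\,E_\pi\log\frac{\lambda'}\lambda+8(\rho-1)^2\,\mathrm{KL}(\pi\|\lambda).$$

*Proof.* Put $v=\sqrt{\nu/\lambda}-1$, $u=\min(v,1)$ and $H=E_\lambda v^2$. Since $E_\lambda(1+v)^2=1$, we have $E_\lambda v=-H/2$. Hence

$$\log\frac{\lambda'}{\lambda}=\log\frac{1+sv}{1-sH/2}\ge\log(1+sv)+\frac{sH}2.\tag{11}$$

**Step 1: A pointwise bound.** For all $v\ge-1$,

$$\log(1+v)\le\frac\rho s\log(1+sv)-(\rho-1)u-\frac{u^2}8.\tag{12}$$

For $|v|\le1$, the left side is at most $v-v^2/4$. The right side is at least $v-(\rho s+1/8)v^2$, because $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Since $\rho s\le1/8$, (12) follows. For $v\ge1$, $u$ is constant and $\rho/(1+sv)\ge1/(1+v)$, so (12) extends from $v=1$.

**Step 2: The linear term.** Since $(v-1)_+\le v^2/4$,

$$|E_\lambda u|\le|E_\lambda v|+E_\lambda(v-1)_+\le3H/4.$$

Let $d^2=\sum(\sqrt\pi-\sqrt\lambda)^2$, so that $d^2\le\mathrm{KL}(\pi\|\lambda)$. By Cauchy–Schwarz and $u^2\le v^2$,

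$$|E_\pi u-E_\lambda u|\le d\sqrt{2(E_\pi u^2+H)}.$$

Using $|\rho-1|\le1/4$ and $xy\le x^2/8+2y^2$, we obtain

$$|(\rho-1)E_\pi u|\le\frac{3H}{16}+\frac{E_\pi u^2+H}8+4(\rho-1)^2d^2.$$

**Step 3: Conclusion.** Take the $\pi$-expectation of (12) and insert the last bound. The terms in $E_\pi u^2$ cancel, leaving

$$E_\pi\log(1+v)\le\frac\rho sE_\pi\log(1+sv)+\frac{5H}{16}+4(\rho-1)^2d^2.$$

Since $5/16\le\rho/2$, (11) bounds the first two terms by $(\rho/s)E_\pi\log(\lambda'/\lambda)$. Multiplying by two proves the lemma. $\square$

*Proof of Proposition 2.2.* Given $Z$, interval $k$ is observed with probability $G_kS_k(P)$. On that event, $U_k$ has law $\lambda_k(P)$. Therefore

$$\Gamma_m(p)=E\sum_kG_kS_k(P)\,E_{\lambda_k(P)}\log\frac{\lambda_k(T_mp)}{\lambda_k(p)}.\tag{13}$$

The integrand is bounded above by that of $R_0(p)$, so the expectation exists in $[-\infty,\infty)$. For a hazard teacher, $R_m(p)\le R_0(p)<\infty$ by data processing. Substituting (2) into (13) proves (a).

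For (b), we claim that

$$\mathrm{Reg}_m(p)\le E\log\frac{r_Z(Y)}{p_Z(Y)}.\tag{14}$$

For an incidence teacher this is an equality. For a mean teacher, fix $z$ and let $a=q_m-E_ph_m$. The inner product in (3) has absolute value at most $\|a\|\le1$. Hence

$$E_P\log\frac rp\ge\frac12\langle a,E_Ph_m-E_ph_m\rangle-\frac14\|a\|^2=\frac14\|E_Ph_m-E_ph_m\|^2-\frac14\|E_Ph_m-q_m\|^2,$$

which gives (14). Its right side is at most $E\,\mathrm{KL}(P\|p)\le R_0(p)/g$. This proves the first assertion.

Now suppose $\gamma\le1/4$. At each $z$ and $k$, apply Lemma A.1 with

$$\pi=\lambda_k(P),\quad\lambda=\lambda_k(p),\quad\nu=\lambda_k(r),\quad s=s_k,\quad\rho=G_k/\widehat G_k.$$

Then $2\rho/s=20G_k/g$. Multiply by $S_k(P)$, sum over $k$, and integrate over $Z$. The chain rule and (13) give

$$E\log\frac{r_Z(Y)}{p_Z(Y)}\le\frac{20}g\Gamma_m(p)+8\gamma^2E\,\mathrm{KL}(P\|p).$$

Together with (14) and $E\,\mathrm{KL}(P\|p)\le R_0(p)/g$, this proves (5). $\square$

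## A.2. Proof of Proposition 2.3

*Proof.* Every iterate in (7) is bounded below by $2^{-N}/(KJ+1)$. The procedure is therefore well defined, and each $\xi_{m,i}$ is bounded. Define $w_{m,n+1}$ by (6) as well. Steps 1 and 2 hold for every data sequence.

**Step 1: Telescoping the inner iteration.** The likelihood $p(O_i)$ is linear in $p$, so (7) gives

$$\sum_m\frac{w_{m,i}}{W_i}\cdot\frac{1+x_{m,i,s}}2=\frac{p^{i,s+1}(O_i)}{p^{i,s}(O_i)}.$$

Hölder's inequality with $N$ factors yields

$$\sum_m\frac{w_{m,i}}{W_i}e^{\xi_{m,i}}\le\left\{\frac{p^{i,N}(O_i)}{p^{i,0}(O_i)}\right\}^{1/N}\le(KJ+1)^{1/N}\le e^{1/n}.\tag{15}$$

**Step 2: The total weight.** Fix $m$ and omit it from the subscripts. If $L_i=L_{i-1}$, then $w_{i+1}=w_ie^{\xi_i}$. Otherwise $X_i+L_i=0$. With $\delta=L_i-L_{i-1}$, we then have

$$w_{i+1}-w_ie^{\xi_i}=\frac1{(1+L_i)^2}-\frac{e^{-\delta}}{(1+L_{i-1})^2}\le\frac{\delta}{(1+L_i)^2}\le\int_{L_{i-1}}^{L_i}\frac{dt}{(1+t)^2}.$$

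For each teacher, these integrals sum over $i$ to at most one. Since $W_1=M$, (15) gives $W_i\le2eM$ for all $i\le n+1$. Each weight is at most the total, so

$$X_i+L_i\le\log(2eM)+2\log(1+L_i),\qquad 0\le i\le n.\tag{16}$$

The maximum of $2\log(1+L)-L$ over $L\ge0$ is $2\log2-1$. Hence $X_n\le\log(8M)$.

**Step 3: From scores to deviance.** Let $\psi(t)=t^2/(8+4|t|)$. This function is even, convex, and increasing in $|t|$. Integrating $\tanh y\ge y/(1+y)$ over $y\ge0$ shows that $\log\cosh(t/2)\ge\psi(t)$.

For $x>0$, put $t=\log x$ and $v=\log\{(1+x)/2\}$. Then $v=t/2+\log\cosh(t/2)$ and $|v|\le|t|$, so

$$\log x\le2\{v-\psi(v)\}.$$

This also holds at $x=0$. A negative term obtained from a midpoint is used similarly by van der Hoeven et al. (2023). Averaging over $s$ and applying Jensen's inequality gives

$$\frac1N\sum_s\log x_{i,s}\le2\{\xi_i-\psi(\xi_i)\}.$$

Let $E_i$ denote expectation given the first $i-1$ subjects, and put $\mu_i=E_i\{\xi_i-\psi(\xi_i)\}$. As a function of $z$, the predictor $p^{i,s}$ depends only on those subjects. Thus $E_i\log x_{i,s}=\Gamma_m(p^{i,s})$, and

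$$n\overline\Gamma_m\le2\sum_i\mu_i.\tag{17}$$

Taking expectations gives $nE\overline\Gamma_m\le2EX_n\le2\log(8M)$.

**Step 4: Deviations.** Put $u=\log(8M/\alpha)$, so that $u>2$ and $u\ge\log(2eM)$. For an integer $\ell\ge1$, define

$$I_i=\mathbb 1\{1+L_{i-1}<e^\ell\},\qquad\theta=\frac1{8(u+\ell)}.$$

The indicator $I_i$ is determined by the first $i-1$ subjects.

We always have $\xi_i\ge-\log2$. If $\xi_i>0$, then $L_i=L_{i-1}$, and $\xi_i\le X_i+L_i$ because $X_{i-1}+L_{i-1}\ge0$. By (16), $|\xi_i|\le u+2\ell$ whenever $I_i=1$. In that case $\theta\xi_i^2\le\psi(\xi_i)$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$E_ie^{-\theta\xi_i}\le1-\theta\mu_i\le e^{-\theta\mu_i}\qquad\text{on }\{I_i=1\}.$$

Hence $E\exp\{\theta\sum_iI_i(\mu_i-\xi_i)\}\le1$. By Markov's inequality,

$$\sum_iI_i(\mu_i-\xi_i)\le8(u+\ell)^2\tag{18}$$

except with probability $e^{-u-\ell}$. A union bound shows that (18) holds for all $m$ and $\ell$ with probability at least $1-\alpha$.

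On that event, fix $m$ and choose $\ell$ with $e^{\ell-1}\le1+L_n<e^\ell$. Then every $I_i$ equals one, and (16) gives

$$X_n\le u+2\ell+1-e^{\ell-1}\le(u+\ell)^2-e^{\ell-1}.$$

Consequently,

$$\sum_i\mu_i\le9(u+\ell)^2-e^{\ell-1}\le18u^2+(18\ell^2-e^{\ell-1})\le18u^2+500.$$

The last step uses that the term in parentheses is largest over the positive integers at $\ell=6$. Inequality (17) completes the proof. $\square$

## A.3. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Each $R_m$ is convex in $p$. This is immediate for cumulative teachers. For a hazard teacher, $R_m(p)$ equals a constant plus

$$-E\log\prod_{k\le\min(D,C,K_m)}\lambda_k(p)(B_k),$$

where $B_k$ is the block containing $U_k$. Since $\{0\}$ is a block, the product is the $p$-probability of a set of outcomes. It is therefore linear in $p$, and convexity follows.

Thus $\mathrm{Reg}_m(\widehat p)$ is at most the average of $\mathrm{Reg}_m(p^{i,s})$. For a hazard teacher, that average equals $\overline\Gamma_m$ by Proposition 2.2(a). In particular, if $m_0$ is a best full teacher, the average of $R_0(p^{i,s})$ is $\varepsilon^2+\overline\Gamma_{m_0}$. For a cumulative teacher, Proposition 2.2(b) now gives

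$$g\,\mathrm{Reg}_m(\widehat p)\le\begin{cases}20\overline\Gamma_m+8\gamma^2\overline\Gamma_{m_0}+8\gamma^2\varepsilon^2,&\gamma\le1/4,\\[2pt] \overline\Gamma_{m_0}+16\gamma^2\varepsilon^2,&\gamma>1/4.\end{cases}$$

In the first case $8\gamma^2\le1/2$. All assertions follow from Proposition 2.3. $\square$

*Proof of Corollary 3.2.* By Proposition 2.2,

$$R_0(T_mp^0)=R_0(p^0)-\Gamma_m(p^0)\le R_0(p^0)-b_m.$$

Apply (9) to the full teacher $T_mp^0$ in the list of size $2M$, and take the best $m$. $\square$

## A.4. Proofs of Theorem 4.1 and Proposition 4.2

*Proof.* The upper bounds for $V$ are (9) and (10). Those for $V^{\mathrm{sim}}$ follow by integrating the high-probability bound, since $\int_0^1a_n(\alpha)\,d\alpha$ is at most a universal multiple of $\log^2M/n$.

Since $V^{\mathrm{sim}}\ge V$, it remains to prove a lower bound for each term separately. Write $F(p)=\sum_kp(k,1)$ for the incidence of cause 1 by interval $K$. A binary teacher below is an incidence teacher for this event. Let $\mathrm{kl}$ denote the Bernoulli KL divergence.

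**Step 1: A family of cell experiments.** Let $g_0=g$ for general designs, and $g_0=1$ for designs restricted to hazard teachers. Independently of $Z$, let $C=K$ with probability $g_0$ and $C=0$ otherwise. Take $\widehat G=G$.

The covariate space consists of finitely many cells and one further point carrying the remaining mass. The outcome is $(1,1)$ on *active* cells and $\infty$ everywhere else. A cell is *unseen* if it contains no subject with $C=K$. The set of unseen cells is observed, and its law does not depend on which cells are active.

For a set $A$ of covariate values, put

$$\mathcal L_A(p)=E\big[\mathbb 1\{Z\in A\}\,\mathrm{kl}\{F(P_Z)\|F(p_Z)\}\big].$$

This is the regret to an exact binary teacher restricted to $A$. When $g_0=1$, data processing shows that it is also a lower bound for the regret to an exact cause-specific teacher restricted to $A$. For hazard-only designs, use the latter teachers in place of binary teachers in Steps 2 and 3.

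**Step 2: The term $\log M/(g_0n)$.** Take $d=\lfloor\log_2M\rfloor-1\ge(\log M)/3$ cells, each of mass $1/(2g_0n)$. Their total mass is less than one because $\log M\le gn$. For each of the $2^d$ activity patterns, include the full teacher and the binary teacher that are exact for it. The list has at most $M$ members, and every pattern is admissible.

Make the cells active independently with probability $1/2$. Each cell is unseen with probability $(1-1/(2n))^n\ge1/2$. Given the data, an unseen cell is still active with probability $1/2$, so its expected logarithmic loss is at least $\log2$. For some pattern, the expected regret to the exact teacher is therefore at least

$$\frac{d\log2}{4g_0n}.$$

**Step 3: The term $\log^2M/(g_0n)$.** Assume $M\le n\varepsilon^2$, which implies $M\le gn$. Put $B=\lfloor M^{1/3}\rfloor$. If $B<256$, then $M$ is bounded and Step 2 suffices. Suppose $B\ge256$, and let

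$$\nu=1-B^{-1/(2n)},\qquad\text{so that}\qquad\frac{\log B}{4n}\le\nu\le\frac{\log B}{2n}.$$

Take $B$ subgroups $A_1,\dots,A_B$, each with $B$ cells of mass $\nu/g_0$. The total mass is at most $B^3/(g_0n)\le1$. Each subgroup $A_b$ has exactly one active cell $\sigma_b$.

For each $b$ and each possible $\sigma_b$, include the exact binary teacher restricted to $A_b$. Add one full teacher that, on every cell, assigns probability $1/B$ to $(1,1)$ and the rest to $\infty$. Let it be exact at the remaining point. Its risk is at most

$$\nu B(\log B+1)\le B^3/n\le\varepsilon^2.$$

The list has $B^2+1\le M$ members, and every configuration is admissible.

Draw the $\sigma_b$ independently and uniformly. Let $\mathcal U_b$ be the set of unseen cells in $A_b$. Each cell is unseen with probability $(1-\nu)^n=B^{-1/2}$. These events are pairwise negatively correlated, because $1-2\nu\le(1-\nu)^2$. Thus $|\mathcal U_b|$ has mean $\sqrt B$ and variance at most $\sqrt B$, and Chebyshev's inequality gives

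$$\Pr\big(|\mathcal U_b|<\sqrt B/2\big)\le4/\sqrt B\le1/4.$$

By Markov's inequality, with probability at least $1/2$ there are at least $B/2$ subgroups with $|\mathcal U_b|\ge\sqrt B/2$. Given the unseen cells, the events $\{\sigma_b\in\mathcal U_b\}$ are independent. Each has probability at least $1/(2\sqrt B)$ in those subgroups, so the probability that none occurs is at most $e^{-\sqrt B/4}<1/2$.

Hence, with probability at least $1/4$, some subgroup has both $|\mathcal U_b|\ge\sqrt B/2$ and $\sigma_b\in\mathcal U_b$. Take the first such $b$. It is determined by the data, since $\sigma_b\in\mathcal U_b$ exactly when no failure is observed in $A_b$.

Given the data, $\sigma_b$ is uniform on $\mathcal U_b$. Each cell of $\mathcal U_b$ has expected logarithmic loss at least the binary entropy of $1/|\mathcal U_b|$, which is at least $(\log|\mathcal U_b|)/|\mathcal U_b|$. The conditional mean of $\mathcal L_{A_b}(\widehat p)$ is therefore at least $(\nu/g_0)\log(\sqrt B/2)$. The largest regret is always nonnegative, because the list contains exact teachers. For some configuration, it follows that

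$$E\max_m\mathrm{Reg}_m(\widehat p)\ge\frac{\log B\,\log(\sqrt B/2)}{16\,g_0n},$$

which has the required order.

**Step 4: Two populations with a misleading average.** Fix a strictly positive law $P^0$ with $P^0(1,1)=P^0(2,1)=1/4$ and $P^0(\infty)\ge1/4$. Put $S=S_2(P^0)\in[1/2,3/4]$.

For $\sigma=\pm1$, obtain $P^\sigma$ from $P^0$ by moving mass $\sigma/8$ from $(1,1)$ to $(2,1)$. Then $F(P^\sigma)=F(P^0)$ and $S_2(P^\sigma)=S+\sigma/8$.

For $\theta\in[1/2,1]$, let $G^\theta$ be the censoring law with $G_1=2g$ and $G_k=2g\theta$ for $k\ge2$. Define

$$\theta_\sigma=\frac{3+\sigma\gamma}4,\qquad\bar\theta=\frac34+\frac{\gamma}{32S}\le\frac{13}{16},$$

$$\bar P(y)=\begin{cases}P^0(y),&\text{if }y\text{ fails in interval }1,\\[2pt] \{\theta_+P^+(y)+\theta_-P^-(y)\}/(2\bar\theta),&\text{otherwise}.\end{cases}$$

The average of $\theta_\sigma S_2(P^\sigma)$ over $\sigma$ is $\bar\theta S$, so $\bar P$ is a probability law.

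The equal mixture of the observed-data laws under $(P^\sigma,G^{\theta_\sigma})$ equals the observed-data law under $(\bar P,G^{\bar\theta})$. Indeed, the two agree on every fully observed outcome by construction, and both give probability $1-2g$ to $C=0$. They must then agree on the only remaining observation, censoring after interval 1.

We need three estimates:

$$\left|\frac{\theta_\sigma}{\bar\theta}-1\right|\le\gamma,\qquad\mathrm{KL}(P^\sigma\|\bar P)<\frac12,\qquad\Delta:=F(\bar P)-F(P^0)\ge\frac\gamma{128}.\tag{19}$$

The first follows from $|\theta_\sigma-\bar\theta|\le5\gamma/16$ and $\bar\theta\ge3/4$. For the second, $P^\sigma\le\frac32P^0$ and $\bar P\ge\frac{12}{13}P^0$, so the divergence is at most $\log(13/8)$. For the third, consider the outcomes that are not failures from cause 1. In passing from $P^0$ to $\bar P$, none of them gains mass. The outcome $\infty$ loses

$$\left(1-\frac3{4\bar\theta}\right)P^0(\infty)\ge\frac{\bar\theta-3/4}4\ge\frac\gamma{128}.$$

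**Step 5: The term $\gamma^2\varepsilon^2/g$.** Assume $\gamma\varepsilon>0$, since otherwise there is nothing to prove. Let $Z$ be uniform on $[0,1]$. Put $\mu=\varepsilon^2/g\le1$ and $\widehat G=G^{\bar\theta}$. The list has three members:

- the full teacher $\bar P$;
- a binary teacher reporting $F(\bar P)$ everywhere;
- a binary teacher reporting $F(P^0)$ on $[0,\mu]$ and $F(\bar P)$ elsewhere.

Under hypothesis $H_0$, the population is $(\bar P,\widehat G)$ everywhere, and the first two teachers are exact.

Under $H_1$, divide $[0,\mu]$ into $2n^2$ equal cells. Give each cell an independent uniform sign $\sigma$ and the population $(P^\sigma,G^{\theta_\sigma})$. Use $(\bar P,\widehat G)$ outside $[0,\mu]$. The third teacher is exact for every choice of signs. Every choice is admissible by (19), since $G_K\ge g$ and $R_0(\bar P)\le\mu\cdot2g\cdot\frac12=\varepsilon^2$.

The covariates have the same law under both hypotheses. If no two subjects share a cell, Step 4 shows that the observations also have the same conditional law. A shared cell has probability at most $1/2$. The total variation distance between the two sample laws is therefore at most $1/2$.

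For any procedure, put

$$\ell_0=\int_0^\mu\{F(\widehat p_z)-F(\bar P)\}^2dz,\qquad\ell_1=\int_0^\mu\{F(\widehat p_z)-F(P^0)\}^2dz.$$

We always have $\ell_0+\ell_1\ge\mu\Delta^2/2$. Integrating against the common part of the two sample laws gives

$$E_{H_0}\ell_0+E_{H_1}\ell_1\ge\frac{\mu\Delta^2}4\ge2^{-16}\,\frac{\gamma^2\varepsilon^2}g.\tag{20}$$

By Pinsker's inequality, the regret to the exact binary teacher is at least $2\ell_0$ under $H_0$, and at least $2\ell_1$ under $H_1$. Some admissible population therefore has expected regret at least $2^{-16}\gamma^2\varepsilon^2/g$. Together with Steps 2 and 3, this proves Theorem 4.1.

For Proposition 4.2, keep only the first and third teachers. This design does not depend on $n$. Under $H_0$, the regret to the internal model $\bar P$ is

$$R_0(\widehat p)\ge g\,E\,\mathrm{KL}(\bar P\|\widehat p_Z)\ge2g\ell_0.$$

Under $H_1$, the regret to the binary teacher is at least $2\ell_1\ge2g\ell_1$. Multiplying (20) by $g$ gives the claim. $\square$
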